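\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newcommand{\eqdef}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\wNC}{w_{\mathrm{NC}}}
\newcommand{\wC}{w_{\mathrm{C}}}
\newcommand{\wPS}{w_{\mathrm{PS}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Approximating Two-Agent Coordination Payoffs: A Factor-Two Threshold for State-Independent Channels under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larrousse, Lasaulce, and Wigger gave a single-letter characterization of the payoffs that two agents can reach when Agent~1 knows an i.i.d.\ state sequence in advance and Agent~2 sees only past outputs of a noisy channel. This paper determines how well that characterization can be evaluated efficiently, for a nonnegative common payoff and problem data given as tables.

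If the channel does not depend on the state, time-sharing between signaling and playing earns half of the optimum, which gives a polynomial-time approximation within any factor above $2$. Our main result is that, under the exponential time hypothesis (ETH), no constant factor below $2$ is possible. If the channel may depend on the state and Agent~2 has $m$ actions, the optimal causal payoff is within a factor $m$ of the optimum, and every smaller constant factor is NP-hard.

The construction also shows, unconditionally, that over state-independent channels the largest factor gained by revealing past states to Agent~2 is $2$, as a supremum.
\end{abstract}

\section{Introduction}

A single-letter characterization is usually regarded as the solution of a coding problem, because it turns a limit over blocklengths into a finite optimization. It is a separate question whether that optimization can be carried out, or replaced by a simpler one that gives nearly the same answer. We study this question for coordination via actions.

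In the model of \cite{LLW}, two agents act repeatedly in the presence of an i.i.d.\ state. Agent~1 knows the whole state sequence. Agent~2 sees only past outputs of a memoryless channel driven by the state and the actions. An action of Agent~1 thus has two uses, earning payoff now and describing future states, and the two may conflict.

Gossner, Hern\'andez, and Neyman \cite{GHN} solved the problem under perfect monitoring; see also Cuff and Zhao \cite{CZ}. Larrousse, Lasaulce, and Bloch \cite{LL,LLB} solved it for noisy monitoring when Agent~2 also learns the past states. In these cases the optimal payoff is the value of a convex program. Without the past states, the answer involves an auxiliary random variable of Gel'fand--Pinsker type. This was shown by Le Treust \cite{LT} for channels driven by Agent~1 alone, and in \cite{LLW} for general channels, using the scheme of \cite{LLB}. The numerical study in \cite{LLW} truncates the alphabet of this variable, and compares the result with two easy benchmarks, causal coding and costless communication.

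One would like a better formula, or at least close bounds that are easy to compute. We show how much of this is possible in the worst case. For state-independent channels, the elementary scheme that signals on half of the stages and plays on the rest is within a factor $2$ of optimal. Under ETH, no polynomial-time method has a better constant. For state-dependent channels, it is NP-hard to tell whether the optimum equals the costless benchmark or is arbitrarily close to the causal one.

One-shot team problems have long been known to be NP-hard \cite{PT,CH}. Such results do not pass to the limit of many stages: one-shot channel coding is hard to approximate beyond $1-1/e$ \cite{BF}, whereas capacity is a convex program. Closer to our work are the NP-hardness results for single-letter formulas, namely for the multiple-access capacity region \cite{LALS}, and for the information bottleneck and Wyner's common information \cite{BV1,BV2}. The gaps obtained there shrink as the alphabets grow. Our gaps are constant and match the approximation algorithms. We know of no earlier hardness result for the payoff characterized in \cite{LT,LLW}.

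The state-independent case is the more difficult one, because Agent~1 can always give up its current payoff and signal at capacity. To lose a full factor $2$, it must be hard to decide whether the paying actions support almost all of the capacity or almost none of it. This leads to a label cover problem that must remain sound against lists whose size is an arbitrary fixed power of the number of variables. We obtain it from the birthday reduction of Aaronson, Impagliazzo, and Moshkovitz \cite{AIM} and a conditioning argument from the rounding of convex hierarchies \cite{RT,MR}. Gaps that are large compared with the optimum were known for a different, minimization form of label cover \cite{CCK}; here we need that the lists fail to cover even a small fraction of the instance. We turn lists into rates by universal hashing \cite{BBCM}, which has the role of the partition systems in Feige's reduction \cite{Feige}.

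\section{Problem formulation and main results}

An \emph{instance} consists of finite alphabets $\set X_0,\set X_1,\set X_2,\set Y$, a state law $\rho_0$, a channel $\Gamma(y|x_0,x_1,x_2)$, and a common payoff $w(x_0,x_1,x_2)\in[0,1]$. These are given as tables of rational numbers, of total length $N$ bits. We write $m\eqdef|\set X_2|$. Logarithms are natural.

The states $X_{0,1},\dots,X_{0,T}$ are i.i.d.\ with law $\rho_0$. At stage $t$, Agent~1 plays a function of $X_0^T$, Agent~2 plays a function of $Y^{t-1}$, and $\Gamma$ produces $Y_t$. Let $\wNC$ be the best expected average payoff as $T\to\infty$. By \cite[Theorem~1]{LLW}, $\wNC$ is the maximum of $\E[w(X_0,X_1,X_2)]$ over the laws $\rho_0\,P_{VX_1X_2|X_0}\,\Gamma$, with $V$ finite, that satisfy
\begin{equation}\label{eq:ic}
I(X_0;X_2)\le I(V;Y|X_2)-I(V;X_0|X_2).
\end{equation}
With $U\eqdef(V,X_2)$, this reads $I(U;X_0)\le I(V;Y|X_2)$. In particular it implies
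\begin{equation}\label{eq:weak}
I(U;X_0)\le I(U;Y).
\end{equation}
The optimal payoff under causal coding \cite[Theorem~2]{LLW} and the payoff under costless communication are
\begin{align*}
\wC&\eqdef\max_{x_2}\E\big[\max_{x_1}w(X_0,x_1,x_2)\big],\\
w_*&\eqdef\E\big[\max_{x_1,x_2}w(X_0,x_1,x_2)\big].
\end{align*}
Bounding the maximum over $x_2$ by a sum gives
\begin{equation}\label{eq:trivial}
\wC\le\wNC\le w_*\le m\,\wC .
\end{equation}

\begin{definition}
An algorithm approximates $\wNC$ within a factor $c$ if its output always lies in $[\wNC/c,\wNC]$. A channel is \emph{state-independent} if $\Gamma$ does not depend on $x_0$. It is a \emph{spot check} if $Y=(\Theta,g_\Theta(X_1))$, where the $g_\vartheta$ are fixed functions and the random index $\Theta$ is independent of the state and the actions.
\end{definition}

For a state-independent channel, let $C$ be the largest of the capacities of the channels $\Gamma(\cdot|\cdot,x_2)$, and put
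\[
\overline w(R)\eqdef\max_{P_{X_2|X_0}:\,I(X_0;X_2)\le R}\E\big[\max_{x_1}w(X_0,x_1,X_2)\big].
\]
The first theorem quantifies the familiar idea of alternating between signaling and playing \cite{GHN,LLB}.

\begin{theorem}[Time-sharing]\label{thm:ts}
For every state-independent channel,
\[
\tfrac12\,\overline w(C)\le\wNC\le\overline w(C).
\]
For such channels and every $\epsilon>0$, $\wNC$ can be approximated within a factor $2+\epsilon$ in polynomial time.
\end{theorem}
\begin{proof}
See Section~\ref{sec:ts}.
\end{proof}

For $m\ge2$, consider the binary divergence
\[
\psi_m(p)\eqdef p\log(mp)+(1-p)\log\frac{m(1-p)}{m-1}.
\]
It increases from $0$ to $\log m$ on $[1/m,1]$. Let $\kappa_m$ be the unique point of this interval with
\begin{equation}\label{eq:kappa}
\psi_m(\kappa_m)=(1-\kappa_m)\log m .
\end{equation}
For example, $\kappa_2\approx0.773$. Since $\psi_m(p)\ge p\log m-\log2$,
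\begin{equation}\label{eq:kappabound}
\kappa_m\le\frac12+\frac{\log 2}{2\log m}.
\end{equation}
We use ETH in the following standard form \cite{IPZ}: satisfiability of 3-CNF formulas with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$.

\begin{theorem}[State-independent channels]\label{thm:main}
Assume ETH, and fix $m\ge2$ and $\epsilon\in(0,1)$. No algorithm running in time $N^{(\log N)^{1-\epsilon}}$ distinguishes
\[
\wNC=1\qquad\text{from}\qquad\wNC\le\kappa_m+\epsilon
\]
on instances with $|\set X_2|=m$, payoffs in $\{0,1\}$, and a spot-check channel. Consequently, for every $c<2$ there is a fixed $m$ for which no polynomial-time algorithm approximates $\wNC$ within a factor $c$ on these instances.
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

\begin{theorem}[State-dependent channels]\label{thm:dep}
Fix $m\ge2$ and $\epsilon>0$. It is NP-hard to distinguish
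\[
\wNC=1\qquad\text{from}\qquad\wNC\le 1/m+\epsilon
\]
on instances with $|\set X_2|=m$, $\wC=1/m$, $w_*=1$, and a channel of the form $\Gamma(y|x_0,x_1)$. Thus, unless $\mathrm P=\mathrm{NP}$, the factor $m$ given by \eqref{eq:trivial} is the best constant attainable in polynomial time.
\end{theorem}
\begin{proof}
See Section~\ref{sec:dep}.
\end{proof}

\begin{remark}
These are worst-case results, in which $\set X_2$ is fixed and other alphabets grow. They do not preclude solving small instances such as the power control example of \cite{LLW}. For state-independent channels, we do not determine the best factor for each fixed $m$, which under ETH lies in $[1/\kappa_m,2]$. We also do not know whether $\mathrm P\ne\mathrm{NP}$ suffices to exclude factors below $2$.
\end{remark}

\section{Application: The Value of Past States}

Suppose that Agent~2 also observes $X_0^{t-1}$ before stage $t$. The information constraint then becomes \cite[Theorem~4 and Corollary~12]{LLB}
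\begin{equation}\label{eq:ps}
I(X_0;X_2)\le I(X_1;Y|X_0,X_2).
\end{equation}
Let $\wPS\ge\wNC$ be the largest expected payoff under this convex constraint. For a deterministic channel, the choice $V=Y$ turns \eqref{eq:ic} into \eqref{eq:ps}, so the past states are worth nothing. For noisy state-independent channels, we can say exactly how much they can be worth. No complexity assumption is needed.

\begin{corollary}\label{cor:ps}
For every state-independent channel, $\wPS\le2\wNC$. For all $m\ge2$ and $\epsilon>0$, there is an instance with $|\set X_2|=m$ and a spot-check channel for which $\wPS=1$ and $\wNC\le\kappa_m+\epsilon$. Hence the constant $2$ is optimal.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:ps}.
\end{proof}

Thus the outer bound \eqref{eq:ps} can be off by a factor approaching $2$ on state-independent channels. Under ETH, Theorem~\ref{thm:main} shows that the same is true of every outer bound on $\wNC$ computable in polynomial time.

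\section{A Related Result on State-Communication}

In state-communication, the channel is $\Gamma(y|x_0,x_1)$ and the agents minimize a distortion $\delta(x_0,x_2)$. A strictly causal decoder is Agent~2 as above. A causal decoder also sees the current output. For a non-causal encoder and a causal decoder, \cite[Theorem~3]{LLW} states that a distortion level is achievable if and only if it is at least $\E[\delta(X_0,g(U_0,Y))]$ for some function $g$ and some law $\rho_0\,P_{U_0VX_1|X_0}\,\Gamma$ with
\begin{equation}\label{eq:sc}
I(U_0;X_0)\le I(V;Y|U_0)-I(V;X_0|U_0).
\end{equation}

\begin{corollary}\label{cor:sc}
Consider a non-causal encoder, a causal or strictly causal decoder, and distortions in $\{0,1\}$. For every $\epsilon\in(0,1)$, it is NP-hard to distinguish minimum distortion $0$ from minimum distortion at least $1-\epsilon$.
\end{corollary}
\begin{proof}
See Section~\ref{sec:dep}.
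\end{proof}

\section{Proof of Theorem~\ref{thm:ts}}\label{sec:ts}

\textit{Converse.} By state-independence, $V-(X_1,X_2)-Y$ is a Markov chain. Hence \eqref{eq:ic} gives $I(X_0;X_2)\le I(X_1;Y|X_2)\le C$, and so $\wNC\le\overline w(C)$.

\textit{Achievability.} Let $G$ be a fair bit independent of $X_0$. If $G=0$, let $X_2$ be an action whose channel has capacity $C$, draw $X_1$ independently of $X_0$ from a capacity-achieving law, and put $V=(0,X_1)$. If $G=1$, draw $X_2$ from a conditional law attaining $\overline w(C)$, let $X_1$ maximize $w(X_0,\cdot,X_2)$, and put $V=1$. Since $G$ is a function of $V$,
\begin{align*}
I(V,X_2;X_0)&=\tfrac12I(X_2;X_0|G=1)\le C/2,\\
I(V;Y|X_2)&\ge I(V;Y|X_2,G)=C/2 .
\end{align*}
So \eqref{eq:ic} holds. As $w\ge0$, the payoff is at least $\overline w(C)/2$.

\textit{Computation.} If $\wC=0$, then $\wNC=0$ by \eqref{eq:trivial}. Otherwise $\overline w(C)\ge\wC\ge2^{-O(N)}$, so additive accuracy $2^{-\mathrm{poly}(N)}$ suffices. The function $\overline w$ is concave and nondecreasing. By Pinsker's inequality, for $\tau>0$,
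\[
0\le\overline w(C+\tau)-\overline w(C)\le\overline w(\tau)-\overline w(0)\le\sqrt{\tau/2}.
\]
It is therefore enough to find a rational $R\in[C+\tau/2,C+\tau]$ for a suitable $\tau=2^{-\mathrm{poly}(N)}$, and then to approximate $\overline w(R)$. Both tasks are convex programs. The feasible set of the second contains all conditional laws within distance $2^{-\mathrm{poly}(N)}$ of the uniform one. The ellipsoid method \cite{GLS} solves both to the required accuracy in polynomial time.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The proof passes through a covering problem. We first relate this problem to $\wNC$, and then show that it is hard.

\begin{definition}[Word system]
A word system consists of a finite alphabet $\Xi$, a length $n$, a finite set $\set S$, and nonempty sets $\set A_s\subseteq\Xi^n$ for $s\in\set S$. For a list $\set L\subseteq\Xi$, put
\[
\phi_{\set L}(s)\eqdef\max_{a\in\set A_s}\frac{|\{i:a_i\in\set L\}|}{n}.
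\]
With $S$ uniform on $\set S$, put $\cov(L)\eqdef\max_{|\set L|\le L}\E[\phi_{\set L}(S)]$.
\end{definition}

We use two standard inequalities for finite random variables, proved in Appendix~\ref{app:std}. The first is a form of privacy amplification \cite{BBCM}, and the second is a change of measure.

\begin{lemma}\label{lem:hash}
Let $(U,B,M)$ have any joint law, with $B\in\F_q^d$ and $M\in\F_q$. Let $F$ be an independent, uniformly random linear form on $\F_q^d$, and let $Z=F(B)+M$. Then
\[
\log q-H(Z|F,U)\le\E\big[\log\big(1+qP_{B|U}(B|U)\big)\big].
\]
\end{lemma}

\begin{lemma}\label{lem:dv}
Let $\phi(u,s)\in[0,1]$ and $\eta\in(0,1)$ satisfy $\sum_sP_S(s)\phi(u,s)\le\eta$ for every $u$. Then
\[
\E[\phi(U,S)]\le\frac{I(U;S)+\log2}{\log(1/\eta)}.
\]
\end{lemma}

\subsection{From a word system to a coordination problem}\label{sec:game}

Fix $m\ge2$ and $\alpha\in(0,1/2]$, and put $\eta\eqdef m^{-4/\alpha}$. Let $q\ge\max\{m^3,2^{1/\alpha}\}$ be a power of two. Choose a rational $\theta\in(0,1)$ with
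\begin{equation}\label{eq:theta}
(1+2\alpha)\log m\le\theta\log q\le(1+3\alpha)\log m .
\end{equation}
A rational constant divided by $\log_2q$ will do. Given a word system, identify $\Xi$ with a subset of $\F_q^d$, where $q^d\le q|\Xi|$, and define the following instance.

\begin{itemize}
\item The state is $X_0=(S,W)$, uniform on $\set S\times\{1,\dots,m\}$.
\item Agent~1 plays $X_1=(A,M)$, with $A\in\bigcup_s\set A_s$ and $M\in\F_q$. Agent~2 plays $X_2\in\{1,\dots,m\}$.
\item The payoff is $1$ if $A\in\set A_S$ and $X_2=W$, and is $0$ otherwise.
\item With probability $1-\theta$ the channel outputs an erasure. Otherwise it outputs $(K,F,Z)$, where $K$ is uniform on $\{1,\dots,n\}$, $F$ is an independent uniform linear form, and
\[
Z=F(B)+M,\qquad B\eqdef A_K .
\]
\end{itemize}
This channel is a spot check. The symbol $M$ has no effect on the payoff, but it is masked by a hash of the letter $B$. Agent~2 can read most of $M$ when $B$ is confined to a short list.

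\begin{lemma}\label{lem:game}
(a) If $\cov(L)=1$ for some $L\le q^\alpha$, then $\wNC=1$.

(b) If $\cov(nq)\le\eta$, then $\wNC\le\kappa_m+8\alpha$.
\end{lemma}

\begin{proof}
(a) There is a list $\set L$ of size at most $L$ such that every $\set A_s$ contains a word $a(s)\in\set L^n$. Let $A=a(S)$ and $X_2=W$, and let $V=M$ be uniform and independent of $X_0$. The payoff is $1$. Also $I(X_0;X_2)=\log m$ and $I(V;X_0|X_2)=0$. The variable $W$ is independent of $(M,Y)$, and $H(M|K,F,Z)\le H(B)\le\log L$. Hence
\[
I(V;Y|X_2)\ge\theta(1-\alpha)\log q\ge\log m,
\]
because $(1-\alpha)(1+2\alpha)\ge1$. This is \eqref{eq:ic}.

(b) Consider any law satisfying \eqref{eq:ic}. Let $p$ be its payoff and let $U=(V,X_2)$. The erasure event, $K$, and $F$ are independent of $(U,X_0,X_1)$. So \eqref{eq:weak} gives
\begin{equation}\label{eq:budget}
I(U;X_0)\le\theta I(U;Z|K,F)\le\theta\log q\le3\log m .
\end{equation}
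For each value $u$, define
\[
\set L_u\eqdef\{b:\ P_{B|UK}(b|u,i)\ge1/q\text{ for some }i\}.
\]
This list has at most $nq$ elements. By Lemma~\ref{lem:dv} and \eqref{eq:budget},
\[
\E[\phi_{\set L_U}(S)]\le\frac{4\log m}{\log(1/\eta)}=\alpha .
\]
Given $(U,S,A)$ with $A\in\set A_S$, the probability that $B\in\set L_U$ is at most $\phi_{\set L_U}(S)$. Moreover $\Pr[A\notin\set A_S]\le1-p$. Therefore
\[
\Pr[B\in\set L_U]\le1-p+\alpha .
\]
Now apply Lemma~\ref{lem:hash} with $(U,K)$ in place of $U$. The logarithm on its right side is at most $\log2$ when $B\notin\set L_U$, and is always at most $\log(2q)$. Since $\log2\le\alpha\log q$,
\begin{align*}
I(U;Z|K,F)&\le\log2+\Pr[B\in\set L_U]\log q\\
&\le(1-p+2\alpha)\log q .
\end{align*}
Together with \eqref{eq:theta} and the first inequality in \eqref{eq:budget}, this yields
\begin{align}
I(W;X_2)\le I(U;X_0)&\le(1+3\alpha)(1-p+2\alpha)\log m\nonumber\\
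&\le(1-p+8\alpha)\log m.\label{eq:upper}
\end{align}
Suppose that $p>\kappa_m+8\alpha$. The event $\{X_2=W\}$ has probability at least $p$, and has probability $1/m$ under the product of the marginals. Data processing and \eqref{eq:kappa} give
\[
I(W;X_2)\ge\psi_m(p)>(1-\kappa_m)\log m,
\]
which contradicts \eqref{eq:upper}.
\end{proof}

\subsection{From a formula to a word system}

We use Dinur's quasi-linear PCP theorem, together with the degree reduction in the same paper \cite{Dinur}. There are constants $\gamma_0>0$ and $\Delta\in\mathbb N$, a finite alphabet $\Sigma$, and a polynomial-time map with the following properties. It sends a 3-CNF formula with $n_0$ clauses to a system of $\mu\le n_0(\log n_0)^{O(1)}$ constraints on $\Sigma$-valued variables. Each constraint involves one or two variables, and each variable occurs in at least one and at most $\Delta$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $\gamma_0\mu$ constraints.

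\textit{Pieces.} Let $k\eqdef\lceil\sqrt\mu\rceil$. Split the variables into $k$ blocks, possibly empty, of at most $2k$ variables each. A block meets at most $2\Delta k$ constraints. We can thus color the constraints greedily with $4\Delta k$ colors so that constraints meeting a common block have different colors. Each color is used by at most $k$ constraints.

A \emph{piece} is a pair (color, block). Its variables are those of the block and those of the constraints of that color, at most $4k$ in all. The set $\Omega$ of pieces has size $4\Delta k^2\le16\Delta\mu$. Put $\gamma\eqdef\gamma_0/(16\Delta)$.

A \emph{labeling} of a tuple of pieces is an assignment to all their variables that satisfies every constraint involving only these variables. Two labelings \emph{clash} if they differ on a common variable.

\textit{The word system.} Given $\eta\in(0,1)$ and an integer $\Lambda\ge1$, set
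\begin{equation}\label{eq:par}
\begin{gathered}
r\eqdef\Big\lceil\frac{16}{\gamma^2\eta^4}\Big\rceil,\qquad
\ell\eqdef\Big\lceil\frac{2\log(\Lambda+1)}{\gamma\eta^2}\Big\rceil,\\
n\eqdef\ell+\lceil\ell\log(\Lambda+1)\rceil .
\end{gathered}
\end{equation}
A \emph{window} is an element of $\Omega^r$. A letter of $\Xi$ is a window together with a labeling of it. Let $\set S\eqdef(\Omega^r)^n$. For $s=(j_1,\dots,j_n)$, let
\[
\set A_s\eqdef\big\{\big((j_i,z|_{j_i})\big)_{i=1}^n:\ z\text{ is a labeling of }s\big\}.
\]
If some $\set A_s$ is empty, the formula is unsatisfiable and the reduction stops with that answer. We assume from now on that this does not happen. In particular, every piece has a labeling.

If the formula is satisfiable, restrict one satisfying assignment to every window. The resulting list shows that
\begin{equation}\label{eq:complete}
\cov(|\Omega|^r)=1 .
\end{equation}
Since $r$ does not depend on $\Lambda$, we are free to take $\Lambda$ much larger than $|\Omega|^r$. It remains to bound $\cov(\Lambda)$ in the unsatisfiable case. We first show that independent letters often clash.

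\begin{lemma}\label{lem:clash}
Suppose that the formula is unsatisfiable. Let $\nu$ be a law on $\Xi$, and let $D$ be the Kullback--Leibler divergence of its window marginal from the uniform law on $\Omega^r$. Two independent samples from $\nu$ clash with probability at least $\gamma-\sqrt{2D/r}$.
\end{lemma}

\begin{proof}
First consider a law on labeled pieces under which the piece is uniform. For each color $c$, draw a labeled piece from this law conditioned on having color $c$, and call its labeling $z_c$. Independently, for each block $b$, draw one conditioned on having block $b$, and call its labeling $z'_b$. For a uniform pair $(c,b)$, these are two independent samples from the law.

Fix all the draws. The restrictions of the $z'_b$ to their blocks form a global assignment, which violates at least $\gamma_0\mu$ constraints. A violated constraint of color $c$ is satisfied by $z_c$. Hence $z_c$ clashes with $z'_b$ for some block $b$ that meets this constraint. By the coloring, different constraints give different pairs $(c,b)$. The clash probability is thus at least $\gamma_0\mu/|\Omega|\ge\gamma$.

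Next suppose that the piece is at total variation distance $\tau$ from uniform. Changing each sample with probability $\tau$ makes it uniform, where a changed piece receives an arbitrary labeling. So the original samples clash with probability at least $\gamma-2\tau$.

Finally, restrict a sample from $\nu$ to one of its $r$ pieces, chosen uniformly. Divergence from a product law is superadditive over the coordinates, and divergence is convex. So this piece has divergence at most $D/r$ from uniform, and Pinsker's inequality gives $2\tau\le\sqrt{2D/r}$. If two restrictions clash, so do the letters.
\end{proof}

The letters of one word never clash. However, letters from a short list become nearly independent after conditioning on a few of them. This is the conditioning argument of \cite{RT,MR}.

\begin{lemma}\label{lem:sound}
If the formula is unsatisfiable, then $\cov(\Lambda)\le\eta$.
\end{lemma}

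\begin{proof}
Fix $\set L$ with $|\set L|\le\Lambda$. Draw $S$ uniformly, take a word of $\set A_S$ attaining $\phi_{\set L}(S)$, and permute its letters uniformly at random. The resulting letters are exchangeable, no two of them clash, and their windows $J_1,\dots,J_n$ are i.i.d.\ uniform. Let $\xi_i$ be the $i$th letter if it lies in $\set L$, and let $\xi_i=*$ otherwise. Then
\[
\Pr[\xi_n\ne*]=\E[\phi_{\set L}(S)],\qquad H(\xi_i)\le\log(\Lambda+1).
\]
By the chain rule,
\[
\sum_{h=0}^{\ell-1}I(\xi_{h+1};\xi_n|\xi_1,\dots,\xi_h)\le\log(\Lambda+1).
\]
So there is an $h<\ell$ for which $\Pi\eqdef(\xi_1,\dots,\xi_h)$ satisfies
\begin{equation}\label{eq:pin}
I(\xi_{h+1};\xi_n|\Pi)\le\frac{\log(\Lambda+1)}{\ell}\le\frac{\gamma\eta^2}{2}.
\end{equation}
As the windows are independent, $\sum_{i>h}I(J_i;\Pi)\le H(\Pi)$. The terms of this sum are equal by exchangeability. Hence
\begin{equation}\label{eq:leak}
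I(J_n;\Pi)\le\frac{\ell\log(\Lambda+1)}{n-\ell}\le1 .
\end{equation}

Let $G$ be the indicator of $\{\xi_n\ne*\}$. For a value $\pi$ of $\Pi$, put $p_\pi\eqdef\Pr[G=1|\Pi=\pi]$. Let $D_\pi$ be the divergence from uniform of the law of $J_n$ given $\Pi=\pi$ and $G=1$, with $D_\pi=0$ if $p_\pi=0$. Since $J_n$ is uniform, \eqref{eq:leak} gives
\begin{equation}\label{eq:avg}
\E[p_\Pi D_\Pi]\le I(J_n;\Pi,G)\le1+\log2\le2 .
\end{equation}

Given $\Pi=\pi$, the variables $\xi_{h+1}$ and $\xi_n$ have the same law. Consider the event that both differ from $*$ and that they clash. It has probability $0$ under their joint conditional law. By Lemma~\ref{lem:clash}, its probability $\beta$ under the product of their conditional laws is at least $p_\pi^2(\gamma-\sqrt{2D_\pi/r})$. By data processing, and because $p_\pi^2\le\sqrt{p_\pi}$,
\begin{align*}
I(\xi_{h+1};\xi_n|\Pi=\pi)&\ge-\log(1-\beta)\ge\beta\\
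&\ge\gamma p_\pi^2-\sqrt{2p_\pi D_\pi/r}.
\end{align*}
Average over $\pi$, and use Jensen's inequality, \eqref{eq:pin}, and \eqref{eq:avg}:
\[
\gamma\,(\E[p_\Pi])^2\le\frac{\gamma\eta^2}{2}+\frac{2}{\sqrt r}\le\gamma\eta^2 .
\]
Since $\E[p_\Pi]=\E[\phi_{\set L}(S)]$, the lemma follows.
\end{proof}

\subsection{Choice of the parameters}

Given $m$ and $\epsilon$, let $\alpha\eqdef1/\lceil8/\epsilon\rceil$ and $\eta\eqdef m^{-4/\alpha}$. This fixes the constant $r$ in \eqref{eq:par}. Let $L\eqdef|\Omega|^r$, let $q$ be the least power of two with $q\ge L^{1/\alpha}$, and let $\Lambda\eqdef q^2$. Then $\mu\le q\le\mu^{O(1)}$ and $n=O(\log^2\mu)$.

Systems of bounded size can be solved directly. We may therefore assume that $\mu$ is so large that $q\ge\max\{m^3,2^{1/\alpha},n\}$. In particular $nq\le\Lambda$.

Build the word system, and from it the instance of Section~\ref{sec:game}. If the formula is satisfiable, then $\wNC=1$ by \eqref{eq:complete} and Lemma~\ref{lem:game}(a). Otherwise $\wNC\le\kappa_m+\epsilon$ by Lemmas~\ref{lem:sound} and~\ref{lem:game}(b). The sizes satisfy
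\begin{gather*}
|\set S|=|\Omega|^{rn},\qquad|\set A_s|\le|\Sigma|^{4krn},\\
|\Xi|\le|\Omega|^r|\Sigma|^{4kr},\qquad|\set Y|\le1+nq^2|\Xi| .
\end{gather*}
All tables can thus be written by enumeration in time $\exp(O(\sqrt\mu\log^2\mu))$, and this also bounds $N$. An algorithm as in the theorem would decide the formula in time
\[
\exp\big(n_0^{1-\epsilon/2}(\log n_0)^{O(1)}\big)=2^{o(n_0)},
\]
contradicting ETH.

For the last assertion, let $1\le c<2$. By \eqref{eq:kappabound} we can choose $m$ and $\epsilon$ with $\kappa_m+\epsilon<1/c$. An approximation within a factor $c$ would then distinguish the two cases.

\section{Proof of Theorem~\ref{thm:dep} and Corollary~\ref{cor:sc}}\label{sec:dep}

Here the channel itself reads the state, so Agent~1 cannot escape the mask, and ordinary label cover suffices. A label cover instance is a bipartite multigraph with a map $\pi_e\colon\Sigma_1\to\Sigma_2$ on each edge. Labels $a(s)\in\Sigma_1$ on the left and $b(j)\in\Sigma_2$ on the right satisfy an edge $e$ from $s$ to $j$ if $\pi_e(a(s))=b(j)$. For every $\eta\in(0,1)$, there are fixed alphabets for which it is NP-hard to tell whether all edges can be satisfied or at most a fraction $\eta$ can \cite{ALMSS,Raz}.

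Fix a power of two $q\ge m^2$, and choose $\eta$ so small that
\[
\zeta\eqdef\frac{q\log(2q)}{\log(1/\eta)}\le\epsilon^2 .
\]
Embed $\Sigma_2$ in some $\F_q^d$ with $d$ constant. The state is $(S,W)$, where $S$ is the left endpoint of a uniform edge, and $W$ is independent and uniform on $\{1,\dots,m\}$. Agent~1 plays $(A,M)\in\Sigma_1\times\F_q$, and Agent~2 plays in $\{1,\dots,m\}$. The payoff is the indicator of $\{X_2=W\}$, so $\wC=1/m$ and $w_*=1$.

With probability $1/2$ the channel outputs an erasure. Otherwise it draws a uniform edge $e$ at $S$, with right endpoint $J$, and a uniform linear form $F$. It outputs $(J,F,Z)$, where $Z=F(B)+M$ and $B\eqdef\pi_e(A)$. This instance has polynomial size.

\textit{All edges can be satisfied.} Let $A=a(S)$ and $X_2=W$, and let $V=M$ be uniform and independent of the state. An unerased output reveals $M=Z-F(b(J))$. The right side of \eqref{eq:ic} is then $\frac12\log q\ge\log m$, so $\wNC=1$.

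\textit{At most a fraction $\eta$ can be satisfied.} Let $U$ be any finite random variable such that $U-(X_0,X_1)-Y$ is a Markov chain. Since $U-S-J$ is also a Markov chain,
\begin{equation}\label{eq:split}
2I(U;Y)\le I(U;S)+I(U;Z|J,F).
\end{equation}
The last term is at most $\log q$. We claim that
\begin{equation}\label{eq:claim}
I(U;S)\le\log q\quad\Longrightarrow\quad I(U;Z|J,F)\le\zeta .
\end{equation}
Write $P(\cdot|u,j)$ for the law of $B$ given $(U,J)=(u,j)$, chosen arbitrarily for pairs of probability zero. Put
\[
\phi(u,s)\eqdef\max_{a\in\Sigma_1}\E\big[P(\pi_e(a)|u,J)\,\big|\,S=s\big].
\]
For fixed $u$, label each $s$ by a maximizer, and label each $j$ at random according to $P(\cdot|u,j)$. The expected fraction of satisfied edges is $\sum_sP_S(s)\phi(u,s)$, which is therefore at most $\eta$. Given $S$, the edge $e$ is independent of $(U,A)$. Lemma~\ref{lem:hash}, with $(U,J)$ in place of $U$, thus gives
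\[
I(U;Z|J,F)\le q\,\E[P(B|U,J)]\le q\,\E[\phi(U,S)].
\]
Lemma~\ref{lem:dv} now proves \eqref{eq:claim}.

Suppose that $U$ satisfies \eqref{eq:weak}. By \eqref{eq:split},
\[
I(U;S)\le I(U;X_0)\le I(U;Z|J,F)\le\log q .
\]
Hence $I(U;X_0)\le\zeta$ by \eqref{eq:claim}. Next let $U'\eqdef(U,W)$. As $W$ and $S$ are independent,
\[
I(U';S)=I(U;S|W)\le I(U;X_0)\le\min\{\zeta,\log q\}.
\]
Applying \eqref{eq:split} and \eqref{eq:claim} to $U'$ gives $I(U';Y)\le\zeta$. Therefore
\[
I(W;U,Y)\le I(W;U)+I(U';Y)\le2\zeta .
\]
By Pinsker's inequality, any function of $(U,Y)$ equals $W$ with probability at most $1/m+\sqrt\zeta\le1/m+\epsilon$. Taking $U=(V,X_2)$ proves Theorem~\ref{thm:dep}.

For Corollary~\ref{cor:sc}, use the same instance, with the indicator of $\{X_2\ne W\}$ as distortion. In the first case, a strictly causal decoder achieves distortion $0$. In the second case, \eqref{eq:sc} implies \eqref{eq:weak} for $U=(U_0,V)$. So even a causal decoder has distortion at least $1-1/m-\epsilon$. Taking $m$ large and $\epsilon$ small completes the proof.

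\appendices

\section{Proof of Lemmas~\ref{lem:hash} and~\ref{lem:dv}}\label{app:std}

For Lemma~\ref{lem:hash}, condition on a value of $U$ and drop it from the notation. The left side is $\E[\log(qP_{Z|F}(Z|F))]$. Let $(B',M')$ be a copy of $(B,M)$ independent of $(B,M,F)$. For fixed $(b,x)$,
\begin{align*}
&\E\big[P_{Z|F}(F(b)+x\,|\,F)\big]\\
&\qquad=\Pr[F(B'-b)=x-M']\le P_B(b)+1/q,
\end{align*}
because $F(v)$ is uniform for $v\ne0$. Apply Jensen's inequality given $(B,M)=(b,x)$, and then average.

For Lemma~\ref{lem:dv}, put $\lambda\eqdef\log(1/\eta)$. The Donsker--Varadhan inequality gives
\[
\lambda\,\E[\phi(U,S)]\le I(U;S)+\log\E_{P_U\times P_S}\big[\exp(\lambda\phi)\big].
\]
By convexity, $\exp(\lambda\phi)\le1+\phi/\eta$. The last expectation is thus at most $2$.

\section{Proof of Corollary~\ref{cor:ps}}\label{app:ps}

For a state-independent channel, the right side of \eqref{eq:ps} is at most $C$. Hence $\wPS\le\overline w(C)\le2\wNC$ by Theorem~\ref{thm:ts}.

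For the example, use the construction of Section~\ref{sec:game} with $8\alpha\le\epsilon$. Take $n=1$, a set $\set S=\Xi$ of size at least $q/\eta$, and $\set A_s=\{s\}$. Then $\cov(q)\le\eta$, so $\wNC\le\kappa_m+\epsilon$ by Lemma~\ref{lem:game}(b). On the other hand, let $A=S$ and $X_2=W$, and let $M$ be uniform and independent of the state. The payoff is $1$, and
\[
I(X_1;Y|X_0,X_2)=\theta\log q\ge\log m=I(X_0;X_2).
\]
So $\wPS=1$. Letting $m\to\infty$ in \eqref{eq:kappabound} and $\epsilon\to0$ shows that the constant $2$ is optimal.

\end{document}
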